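# A Short Correctness Proof for Reset Controller Synthesis, with Corrected Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reset controller restricts the initial states of a hybrid system and chooses where its jumps land. Liu et al. (2023) state that its synthesis, for safety alone or for safety together with liveness, reduces soundly and completely to computing reach-avoid sets and differential invariants. Their two correctness theorems fail for the algorithms as printed. In this paper, we replace each algorithm by a single loop over sets of modes, and obtain both theorems from one lemma about the first jump of a trace. We also show that the synthesized initial set is the largest possible. The results hold for finitely many modes, locally Lipschitz vector fields, and resets that may be chosen anywhere in the domain of the next mode. As in the original work, completeness presupposes exact reach-avoid and invariant sets, while inner-approximations suffice for soundness.

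## 1 Introduction

Hybrid systems (HSs) alternate between continuous evolution and discrete jumps, and are a standard model of software that controls a physical process. To make such a system correct by construction, a designer can change its vector fields by a feedback controller, its guards and domains by a switching logic controller, or its initial states and reset maps by a reset controller.

Liu et al. [1] study the third option. Their main results, Theorems 4 and 5 of [1], say that a reset controller exists exactly when an initial set computed from reach-avoid sets and differential invariants is nonempty. For liveness, the computation searches the paths of the mode graph and breaks every loop it finds. However, a loop in this graph may be the only way to the target.

**Example 1 (A Motivating Example).** Take two modes $a,b$, each with dynamics $\dot x=1$, domain $[0,1]\cup[3,4]$ and safe set $[0,5]$. The edge $(a,a)$ has guard $[1,2]$ and the edge $(a,b)$ has guard $[4,5]$. The only initial state is $(a,0)$, and the target is $\{b\}\times(0,1)$. If the first edge resets $x$ to $3$ and the second resets it to $1/2$, the system must reach the target safely. Breaking the loop $(a,a)$ as in [1] discards the initial state (see Sect. 5.1).

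Our starting point is that a reset may land anywhere in the domain of the next mode. All that matters about this mode is therefore whether it contains *some* state from which the goal is met. For safety, we delete the modes without such a state, one at a time. For liveness, we collect the modes with such a state, one at a time. No path or loop has to be examined.

The contributions of this paper are as follows.

1. We prove soundness and completeness for both problems, for finitely many modes and exactly computed sets (Theorems 1 and 2). The proofs use only elementary facts about ordinary differential equations.
2. We strengthen completeness: the synthesized initial set contains the initial set of every solution.
3. We show by counterexamples that the algorithms of [1] have to be changed.

**Relation to the original statements.** Theorems 1 and 2 have the conclusions of [1, Theorems 4 and 5], but they concern the corrected algorithms. Sect. 2.2 makes explicit some conventions that [1] leaves implicit, and Remark 1 covers alternatives to them. We make no claim that the exact sets are computable.

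### 1.1 Related Work

The two problems, and their reduction to reach-avoid sets and differential invariants, are due to [1]. Su et al. [2] extend the approach to systems with delay, and Zhan et al. [3] give a later account of reset controller synthesis. Our comparison and counterexamples concern the text of [1] only.

Our loops are instances of the classical fixed-point constructions for safety and reachability games [4]. For HSs, such constructions have been combined with reach-avoid operators in, e.g., [5,6]. There they run over sets of states and need not terminate. That resets which forget the current state decouple the discrete and continuous dynamics is the principle behind o-minimal hybrid systems [7] and games [8]. We claim none of these ideas. What we add is the observation that reset synthesis lets the iteration run over sets of *modes*, together with the operator that achieves this. In particular, no finite abstraction of the continuous dynamics, such as that of [8], is needed.

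Sect. 2 states the problems and two lemmas, and Sect. 3 gives the algorithms and their correctness theorems. Sect. 4 treats inner-approximation, Sect. 5 contains the examples, and Sect. 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

A *state* is a pair $(q,x)$ of a mode and a point of $\mathbb R^n$. For a set $A$ of states, we write $A_q=\{x\mid(q,x)\in A\}$.

### 2.1 Hybrid automata

**Definition 1 (Hybrid Automaton).** A hybrid automaton (HA) consists of

- a finite set $\mathcal Q$ of modes and a set $\mathcal E\subseteq\mathcal Q\times\mathcal Q$ of edges;
- for each mode $q$, a locally Lipschitz vector field $f_q$ on $\mathbb R^n$ and a nonempty domain $\mathtt{Dom}_q\subseteq\mathbb R^n$;
- a set $\mathtt{Init}\subseteq\mathtt{Dom}$ of initial states;
- for each edge $e=(q,p)$, a guard $\mathcal G_e\subseteq\mathbb R^n$ and a reset map with $\emptyset\ne\mathcal R(e,x)\subseteq\mathtt{Dom}_p$.

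For $s=(q,x)$, let $\phi_s$ be the maximal forward trajectory of $f_q$ from $x$, viewed as a curve of states. The modes to which $s$ can jump form the set
$$N(s)=\{p\mid (q,p)\in\mathcal E,\ x\in\mathcal G_{(q,p)}\}.$$

The *arc* of $s\in\mathtt{Dom}$ is its longest continuous evolution. If $\phi_s$ stays in $\mathtt{Dom}$, the arc is all of $\phi_s$ and is called *endless*. Otherwise it is the restriction of $\phi_s$ to $[0,d]$, where $d=\inf\{t\mid\phi_s(t)\notin\mathtt{Dom}\}$. Its last state may lie outside the domain, as in [9] and as the must-jumps of [1] require. Arcs do not depend on the reset map.

A *trace* is a finite or infinite sequence of *pieces*, each an initial part of an arc. Consecutive pieces are joined by a jump: one ends at a state $z=(q,x)$, and the next starts at some $(p,y)$ with $p\in N(z)$ and $y\in\mathcal R((q,p),x)$. A trace is *maximal* in three cases:

- it has infinitely many pieces;
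- its last piece is an endless arc;
- its last piece is a whole arc ending at a state $z$ with $N(z)=\emptyset$, in which case the trace is *blocked*.

Every trace extends to a maximal one: follow each arc to its end, and jump there if possible.

### 2.2 Problem Formulation

Let $\mathcal S$ and $\mathtt{TR}$ be arbitrary sets of safe states and target states. An instant of a trace or arc is *pending* if no target state occurs at or before it. We then also call the state at that instant pending.

**Definition 2 (Reset Controller Synthesis).** Find a nonempty $\mathtt{Init}^r\subseteq\mathtt{Init}$ and a reset map $\mathcal R^r$ under which every maximal trace from $\mathtt{Init}^r$ is *good*, in the following sense.

- **Problem I:** the trace stays in $\mathcal S$ and is not blocked. Here we put $\mathtt{TR}=\emptyset$, so every instant is pending.
- **Problem II:** the trace visits $\mathtt{TR}$, and its pending states lie in $\mathcal S$.

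We require non-blocking because the proof of [1, Theorem 4] asserts it. We require nonempty resets because an empty reset amounts to changing a guard.

A maximal trace that is not good is *bad*. Under a given reset map, a state of $\mathtt{Dom}$ *wins* if all maximal traces from it are good. In both problems, the definition gives:

$(*)$ A safe piece followed by a good trace is good. A piece that misses $\mathtt{TR}$ followed by a bad trace is bad.

### 2.3 Exit set and reach-avoid set

Following [9], let $\mathtt{Out}$ be the set of states $s$ such that $\phi_s([0,\epsilon))\not\subseteq\mathtt{Dom}$ for every small $\epsilon>0$. In the terminology of [1], it is the complement of the domain together with the transverse set of the domain. An endless arc misses $\mathtt{Out}$, and any other arc meets it exactly at its last state.

**Definition 3 (Reach-Avoid Set and Invariant Set).** For sets of states $C$ and $A$, let
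$$
\begin{aligned}
\mathtt{RA}(C,A)&=\{s\mid \phi_s\text{ visits }A,\text{ and }\phi_s(t)\in C\text{ whenever }\phi_s([0,t])\cap A=\emptyset\},\\
\mathtt{Inv}(C)&=\{s\mid\phi_s\text{ stays in }C\}.
\end{aligned}
$$

The first is the set $\mathtt{RA}^*$ of [1], except that the state at time $\inf\{t\mid\phi_s(t)\in A\}$ must itself lie in $C\cup A$. The second is the largest forward invariant subset of $C$.

### 2.4 Confining the first jump to a set of modes

For $P\subseteq\mathcal Q$, consider the safe states at which the system can neither block nor jump to a mode outside $P$:
$$K(P)=\{s\in\mathcal S\mid N(s)\subseteq P,\text{ and }N(s)\neq\emptyset\text{ if }s\in\mathtt{Out}\}.$$
With $C=K(P)\setminus\mathtt{Out}$ and $A=\mathtt{TR}\cup(K(P)\cap\mathtt{Out})$, define
$$
W(P)=\begin{cases}
\mathtt{Dom}\cap\big(\mathtt{RA}(C,A)\cup\mathtt{Inv}(C)\big)&\text{for Problem I},\\
\mathtt{Dom}\cap\mathtt{RA}(C,A)&\text{for Problem II}.
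\end{cases}\tag{1}
$$
The first lemma restates (1) in terms of arcs.

**Lemma 1.** *A state $s\in\mathtt{Dom}$ lies in $W(P)$ if and only if*

*(i) every pending state of its arc lies in $K(P)$, and*

*(ii) in the case of Problem II, its arc visits $\mathtt{TR}$ or has a last state.*

The second lemma is all that the correctness proofs use about $W(P)$.

**Lemma 2 (First Jump).** *Fix any reset map, any $P\subseteq\mathcal Q$ and any $s\in\mathtt{Dom}$.*

*(a) If $s\in W(P)$, every maximal trace from $s$ is good, or begins with a safe piece followed by a jump to a mode in $P$.*

*(b) If $s\notin W(P)$, some maximal trace from $s$ is bad, or begins with a piece that misses $\mathtt{TR}$ followed by a jump to a mode outside $P$.*

## 3 Reset Controller Synthesis

Each algorithm computes a set $P$ of modes and a nonempty landing set $D_q$ for each $q\in P$. For the final value of $P$, it returns
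$$
\mathtt{Init}^r=\mathtt{Init}\cap W(P),\qquad
\mathcal R^r((p,q),x)=\begin{cases}D_q&\text{if }q\in P,\\ \mathtt{Dom}_q&\text{otherwise}.\end{cases}\tag{2}
$$
Each loop runs at most $|\mathcal Q|$ times, so (1) is evaluated for at most $|\mathcal Q|+1$ sets $P$.

### 3.1 Synthesis for Safety Alone

> **Algorithm A**
> 1. $P\gets\mathcal Q$.
> 2. **While** some $q\in P$ has $W(P)_q=\emptyset$, remove $q$ from $P$.
> 3. Set $D_q\gets W(P)_q$ for each $q\in P$, and **return** (2).

**Theorem 1 (Correctness).** *For an HA as in Definition 1, with (1) evaluated exactly, Problem I is solvable if and only if Algorithm A returns $\mathtt{Init}^r\neq\emptyset$.*

- **Soundness.** *Every state of $\mathtt{Init}^r$ wins under $\mathcal R^r$.*
- **Completeness.** *Every initial state that wins under some reset map lies in $\mathtt{Init}^r$.*

Up to conventions at the boundary of a domain, Algorithm 1 of [1] is Algorithm A without line 2.

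### 3.2 Synthesis for Safety and Liveness

For Problem II the loop runs in the opposite direction. A landing set is fixed when its mode is added. From that set, a jump made before the target is reached can only enter a mode added earlier.

> **Algorithm B**
> 1. $P\gets\emptyset$.
> 2. **While** some $q\notin P$ has $W(P)_q\ne\emptyset$, set $D_q\gets W(P)_q$ and then add $q$ to $P$.
> 3. **Return** (2).

**Theorem 2 (Correctness).** *For an HA as in Definition 1, with (1) evaluated exactly, Problem II is solvable if and only if Algorithm B returns $\mathtt{Init}^r\neq\emptyset$.*

- **Soundness.** *Every state of $\mathtt{Init}^r$ wins under $\mathcal R^r$.*
- **Completeness.** *Every initial state that wins under some reset map lies in $\mathtt{Init}^r$.*

**Remark 1 (Other conventions).** The theorems adapt to other readings of [1]. The first two items below are checked in Appendix E.

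1. If Problem I tolerates blocking, use $K(P)=\{s\in\mathcal S\mid N(s)\subseteq P\}$.
2. If instead empty resets may disable jumps, use $K(P)=\{s\in\mathcal S\mid s\notin\mathtt{Out}\text{ or }N(s)\cap P\ne\emptyset\}$. In (2), keep one jump at each $s\in\mathtt{Out}$ with $N(s)\cap P\ne\emptyset$, and disable all other jumps. The jump kept goes to any mode of $N(s)\cap P$ for Algorithm A, and to the earliest added one for Algorithm B.
3. Guards and targets are arbitrary sets, so boundary conventions can be put into the input. To allow jumps and target visits only inside the domains, intersect these sets with the domains. To allow a jump from a state of $\mathtt{Out}$ whose trajectory enters a guard immediately afterwards, add that state to the guard.

## 4 Inner-Approximating Reach-Avoid Sets

The soundness proofs use only that $\mathtt{Init}^r$ and the nonempty sets $D_q$ are *contained in* the corresponding sets $W(P)$. Both algorithms therefore remain sound, though not necessarily complete, with inner-approximations of (1).

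The certificate behind the semi-definite programs of [1] also has a short proof, which we include. Both the certificate and the argument are essentially those of Xue et al. [10] and Xue [11, Theorem 2]. We work in one mode and write $L_fg=\langle\nabla g,f\rangle$.

**Theorem 3.** *Let $f$ be locally Lipschitz on $\mathbb R^n$, and let $C,A\subseteq\mathbb R^n$ with $C$ bounded. Suppose that $\theta,\psi:\mathbb R^n\to\mathbb R$ are continuously differentiable and satisfy*
$$L_f\theta\le0\ \text{ and }\ L_f\psi\le\theta\ \text{ on }C\setminus A,\qquad\theta\ge0\ \text{ on }\partial C\setminus A.$$
*Then $\{x\in C\mid\theta(x)<0\}\subseteq\mathtt{RA}(C,A)$.*

In [1, Theorem 6], $A=\{\max_k\gamma_k<0\}$ and the second condition reads $\theta\ge\max_k\gamma_k+L_f\psi$. This implies ours, because $\max_k\gamma_k\ge0$ outside $A$. Since $\mathtt{RA}\subseteq\mathtt{RA}^*$, the inclusions asserted there follow for every initial set contained in the safe set $C$.

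## 5 Case Study

In this section, $\mathtt{Dom}^r$ and $\mathtt{ST}$ denote the sets so named in the algorithms of [1].

### 5.1 A loop that must be taken

We run Algorithm 2 of [1] on Example 1. Its subroutine, Algorithm 3, has two apparent misprints in the branch for loops. We read $i<j$ for $i\le j$ in the loop test, and $l$ for the unbound index $k$.

Initially $\mathtt{Dom}^r_a=[0,1]\cup[3,4]$, and $\mathtt{ST}_a=\emptyset$ because $a$ has no target state. On finding the loop $a,a$, the subroutine deletes from $\mathtt{Dom}^r_a$ the points that reach the guard $[1,2]$, namely $[0,1]$. They are never restored, so the algorithm rejects a solvable instance.

If the loop test is taken literally, it succeeds at the root and nothing is pruned. The algorithm then accepts the unsolvable instance obtained by deleting the edge $(a,b)$. Thus [1, Theorem 5] fails under both readings.

On Example 1, Algorithm B adds $b$ with $D_b=[0,1)$, and then $a$ with $D_a=[3,4]$. Finally $W(\{a,b\})_a=[0,1]\cup[3,4]$, so the initial state is kept.

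### 5.2 A forced jump into a dead end

Take two modes $a,b$, each with $\dot x=1$, domain $[0,1]$ and safe set $[0,2]$. The only edge is $(a,b)$, with guard $[1,2]$. Algorithm 1 of [1] finds $\mathtt{Dom}^r_a=[0,1]$ and $\mathtt{Dom}^r_b=\emptyset$. It therefore accepts $\mathtt{Init}=\{(a,0)\}$ and rejects $\mathtt{Init}=\{(b,0)\}$.

Under any reset map, however, every maximal trace is safe and blocked. Both instances are unsolvable if blocking is forbidden, and both are solvable if it is tolerated. Thus [1, Theorem 4] fails either way. Algorithm A removes $b$ and then $a$, and rejects both instances, as Definition 2 demands.

## 6 Conclusion

With finitely many modes and freely chosen resets, both synthesis problems reduce to at most $|\mathcal Q|+1$ evaluations of one operator built from reach-avoid and invariant sets. Soundness and completeness come from the two halves of Lemma 2. The argument depends on the freedom to land anywhere in a domain. It would be useful to know which physical restrictions on resets still permit a finite iteration of this kind.

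## A Proof of Lemma 1

Outside $\mathtt{Out}$, the set $C$ coincides with $K(P)$ and the set $A$ coincides with $\mathtt{TR}$.

Suppose first that the arc visits $\mathtt{TR}$ or is endless. Then none of its pending states is in $\mathtt{Out}$, so its pending instants are exactly the $t$ with $\phi_s([0,t])\cap A=\emptyset$. Hence $s\in\mathtt{RA}(C,A)$ if and only if the arc visits $\mathtt{TR}$ and (i) holds. This is the claim for Problem II. For Problem I the arc must be endless, and $s\in\mathtt{Inv}(C)$ is equivalent to (i).

Otherwise the arc misses $\mathtt{TR}$ and ends at some $z\in\mathtt{Out}$, so (ii) holds. Since $z\notin C$, we have $s\notin\mathtt{Inv}(C)$. For the same reason, $s\in\mathtt{RA}(C,A)$ if and only if $z\in A$ and all earlier states lie in $C$. This is (i). ∎

## B Proof of Lemma 2

We use conditions (i) and (ii) of Lemma 1.

(a) If the first piece visits $\mathtt{TR}$, the trace is good by (i). Otherwise (i) puts the whole piece in $K(P)$. It is then safe, and a jump at its end enters $P$. If there is no jump, the piece is the whole arc. It is not blocked, since $N(z)\neq\emptyset$ for $z\in K(P)\cap\mathtt{Out}$, so it is endless. This is good for Problem I and excluded by (ii) for Problem II.

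(b) If (ii) fails, the arc is itself a bad trace. If (i) fails, follow the arc to a pending state $z\notin K(P)$. If $z$ is unsafe, every maximal extension is bad. If $z\in\mathtt{Out}$ and $N(z)=\emptyset$, the trace is blocked before visiting $\mathtt{TR}$, so it is bad. In the remaining case $N(z)$ contains a mode outside $P$. Jump to it and extend to a maximal trace. ∎

## C Proof of Theorem 1

For soundness, let $P$ have its final value. Every jump to a mode in $P$ lands in $W(P)$. Apply Lemma 2(a) repeatedly to a maximal trace from $W(P)$. Either it consists of finitely many safe pieces followed by a good trace, or it consists of infinitely many safe pieces. In both cases it is good.

For completeness, fix any reset map. Suppose that no mode outside $P$ has a winning state, as is true initially. By Lemma 2(b) and $(*)$, all winning states lie in $W(P)$. A mode removed in line 2 therefore has no winning state, and the supposition persists. So all winning states lie in $W(P)$ for the final $P$. ∎

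## D Proof of Theorem 2

For soundness, fix the returned map $\mathcal R^r$ and follow the loop. Suppose that all states of $\{q\}\times D_q$ win for each $q\in P$, as is vacuously true initially. By Lemma 2(a) and $(*)$, all states of $W(P)$ win. The next landing set is taken from $W(P)$, so the supposition persists. Hence all states of $W(P)$ win for the final $P$.

For completeness, fix any reset map and let $P$ have its final value. Since the loop has stopped, every jump to a mode outside $P$ lands outside $W(P)$. Starting at any $s\in\mathtt{Dom}\setminus W(P)$, we can therefore apply Lemma 2(b) repeatedly. We obtain either finitely many pieces that miss $\mathtt{TR}$ followed by a bad trace, or infinitely many pieces that miss $\mathtt{TR}$. In both cases the resulting trace is bad, so $s$ does not win. ∎

## E Proof of Remark 1

The proof of Lemma 1 works for any set $K(P)$, so only Lemma 2 needs checking.

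In item 1, a safe blocked trace is good. The blocked case of (a) is then harmless, and that of (b) no longer arises.

In item 2, a trace is blocked if its last arc ends at a state with no available jump. Part (b) holds for every reset map. Indeed, a safe state outside $K(P)$ lies in $\mathtt{Out}$, and there the trace either blocks or jumps to a mode outside $P$.

Part (a) is used only for the returned map, with $P$ the final set of Algorithm A or any of the successive sets of Algorithm B. Under that map, jumps occur only in $\mathtt{Out}$. At $z\in K(P)\cap\mathtt{Out}$ the set $N(z)$ meets $P$, so a jump has been kept. This jump enters $P$: for Algorithm A by its choice, and for Algorithm B because the modes of $P$ were added before all others. The proofs in Appendices B–D now apply. ∎

## F Proof of Theorem 3

Let $x\in C$ with $\theta(x)<0$, and let $\phi$ be its trajectory. We may assume $x\notin A$. Put $\tau=\sup\{t\mid\phi([0,t])\subseteq C\setminus A\}$. For $t<\tau$, integrating the two differential inequalities gives
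$$\theta(\phi(t))\le\theta(x)<0,\qquad\psi(\phi(t))\le\psi(x)+t\,\theta(x).$$
As $\psi$ is bounded on $C$, $\tau$ is finite. As $C$ is bounded, $\phi$ exists beyond $\tau$.

By continuity, $\phi(\tau)\in\overline C$ and $\theta(\phi(\tau))<0$. So $\phi(\tau)$ lies in $A$ or in the interior of $C$. In the first case we are done. In the second, $\phi([0,\tau+\epsilon])\subseteq C$ for some $\epsilon>0$, and this segment meets $A$ by the definition of $\tau$. ∎
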